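\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newcommand{\V}[1]{\boldsymbol{#1}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Global Maximization of the Hierarchical Lasso and Its Cost
under Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hierarchical lasso of Zhou and Zhu (2010) selects groups, and
variables within groups, by maximizing a non-concave criterion. Its
selection theory concerns a suitable local maximizer. We study what it
costs to pass from ``local'' to ``global'' in a linear model with a
fixed number $K$ of disjoint groups and a Gram matrix with eigenvalues
in $[1/\kappa,\kappa]$. Let $N=n\lambda_n^{4/3}p^{1/3}$, where $n$ is
the sample size, $\lambda_n$ the tuning parameter and $p$ the largest
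group size. A grid search reaches the maximum within an additive
constant after about $N^{K/2}$ lasso fits. We show that noise halves
this exponent. With standard normal errors and at most
$n^{3/4}\lambda_n$ variables, $N^{K/4}$ fits suffice up to logarithmic
factors, with any fixed probability below one and whatever the true
coefficients. We then show that, under the randomized strong
exponential time hypothesis, no algorithm achieves a smaller exponent
for all $\kappa$ and all true coefficients. For $K\ge2$ this remains so
if one only asks whether a given group is selected. The hard examples
have weak signals and polylogarithmically many variables.
\end{abstract}

\begin{quote}\small
{\bf Keywords}: Global optimization; Group selection; Hierarchical
lasso; Lower bound; Smoothed complexity
\end{quote}

\section{Introduction}\label{sec:intro}

Suppose that $n$ observations follow the linear model
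\begin{equation}\label{model}
 y_i=\sum_{k=1}^K\sum_{j=1}^{p_k}\beta^0_{kj}x_{i,kj}+\varepsilon_i ,
\end{equation}
in which the $P=\sum_kp_k$ predictors fall into $K$ disjoint groups.
The lasso (Tibshirani 1996) ignores the groups, and the group lasso
(Yuan and Lin 2006) keeps or drops each group as a whole. To select at
both levels, Zhou and Zhu (2010) wrote $\beta_{kj}=d_k\alpha_{kj}$ and
put $L_1$ penalties on both factors. This ``hierarchical lasso''
amounts to maximizing
\begin{equation}\label{Q}
 Q(\V\beta)=-\frac12\|\V y-\V X\V\beta\|^2
 -n\lambda_n\sum_{k=1}^K\sqrt{\|\V\beta_k\|_1},
\end{equation}
which is also the group bridge of Huang et al.\ (2009) with exponent
$1/2$.

Zhou and Zhu showed that, under regularity conditions and
\begin{equation}\label{window}
 \sqrt n\,\lambda_n=O(1),\qquad P/(n^{3/4}\lambda_n)\to0,
\end{equation}
some local maximizer is consistent and removes all unimportant groups.
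Their algorithm alternates lasso and garrote steps, and is also local.
Being a local maximizer says little here, since $\V\beta=\V0$ always is
one. Moreover, their likelihood ratio statistic is defined through
global suprema. It is therefore natural to ask how cheaply the global
maximizer can be had.

Most of what is known concerns worst-case data. Chen et al.\ (2014)
proved that (\ref{Q}) is strongly NP-hard when every variable is its
own group. For quadratic programs, one negative eigenvalue already
gives NP-hardness (Pardalos and Vavasis 1991). With $K$ negative
eigenvalues, Vavasis (1992) reached accuracy $\epsilon$ with a number
of convex subproblems proportional to $\epsilon^{-K/2}$; see Del Pia
(2026) for a recent extension, and Liu, Yao and Li (2016) for an
application to SCAD and MCP.

A possible objection to worst-case results is that the response in
(\ref{model}) is noisy, and random perturbations can make hard problems
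easy (Spielman and Teng 2004, Beier and V\"ocking 2006). For example,
Kelner and Nikolova (2007) obtained polynomial smoothed bounds for
low-rank quasi-concave minimization over integral polytopes. The
exponentially long lasso paths of Mairal and Yu (2012) also disappear
when the design is perturbed (Li and Singer 2018). These results do not
say how much is gained from the noise that a regression model already
contains.

In this paper, we answer that question for the hierarchical lasso with
$K$ fixed and a well-conditioned design. The relevant quantity is
\begin{equation}\label{N}
 N=n\lambda_n^{4/3}p^{1/3},\qquad p=\max_kp_k .
\end{equation}
A grid search takes about $N^{K/2}$ lasso fits. We show that with
Gaussian errors, in the range (\ref{window}), a pruned search takes
only $N^{K/4}$ fits up to logarithms, with high probability. We then
construct regression problems whose difficulty survives the noise.
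Under the randomized strong exponential time hypothesis, they force an
exponent that tends to $K/4$ as the bound on the condition number
grows. So $K/4$ is the smallest exponent valid for all well-conditioned
designs and all true coefficients. At $\lambda_n=n^{-1/2}$, for
instance, it corresponds to $n^{K/12}$, against $n^{K/6}$ for the grid.
We know of no earlier matching exponents for computing a non-convex
penalized estimator from noisy data.

Section \ref{sec:model} expresses the criterion through the group
multipliers, and Section \ref{sec:alg} describes the search. The upper
bound is in Section \ref{sec:theory} and the lower bound in Section
\ref{sec:lower}. Section \ref{sec:disc} discusses their scope. Proofs
are collected in the Appendix.

\section{Hierarchical Lasso}\label{sec:model}

We treat $\V X$, $\V\beta^0$ and $\lambda_n>0$ as non-random unless
stated otherwise, and use two conditions.
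\begin{itemize}
\item[(C1)] The eigenvalues of $\V\Sigma=\V X\T\V X/n$ lie in
$[1/\kappa,\kappa]$.
\item[(C2)] The errors $\varepsilon_i$ are independent standard normal
variables.
\end{itemize}
The first is the eigenvalue requirement in condition (A2) of Zhou and
Zhu (2010). Nothing is assumed about $\V\beta^0$.

Put $\V\theta=\sqrt n\V\beta$, $\V U=\V\Sigma^{1/2}$ and
$\lambda=n^{3/2}\lambda_n^2/4$, so that $N^{3/2}=4\lambda\sqrt p$. Let
$\V\theta^{\rm ols}$ be the least squares estimate on this scale, and
$\V z=\V U\V\theta^{\rm ols}$. Up to an additive constant, $-Q$ equals
\begin{equation}\label{F}
 F(\V\theta)=\frac12\|\V z-\V U\V\theta\|^2+J(\V\theta),\qquad
 J(\V\theta)=2\sum_{k=1}^K\sqrt{\lambda\|\V\theta_k\|_1}.
\end{equation}
Under (C2), $\V z\sim{\cal N}(\V\mu,\V I_P)$ for some $\V\mu$. We call
$\V\theta$ {\it $\Delta$-optimal} if $F(\V\theta)\le\min F+\Delta$.

It is convenient to work with the ``scales'' $v_k=\sqrt{d_k}$. For
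$\V v\in(0,\infty)^K$, define
\begin{equation}\label{G}
 J_{\V v}(\V\theta)=\sum_{k=1}^K\Big(v_k^2+
 \frac{\lambda\|\V\theta_k\|_1}{v_k^2}\Big),\qquad
 G(\V v)=\min_{\V\theta}\ \frac12\|\V z-\V U\V\theta\|^2
 +J_{\V v}(\V\theta).
\end{equation}
Computing $G(\V v)$ and the minimizer $\V\theta_{\V v}$ is one weighted
lasso fit; it is Step 3 of the algorithm of Zhou and Zhu. For a given
$\V\theta$, the best scales are
$v_k(\V\theta)=(\lambda\|\V\theta_k\|_1)^{1/4}$.

\begin{lemma}\label{lem:scale}
(a) We have
$J_{\V v}(\V\theta)-J(\V\theta)\ge\|\V v-\V v(\V\theta)\|^2$. If
$\V v\ge\V v(\V\theta)$ componentwise, then also
$J_{\V v}(\V\theta)-J(\V\theta)\le4\|\V v-\V v(\V\theta)\|^2$.

(b) Under (C1), every minimizer $\hat{\V\theta}$ of $F$ satisfies
$\|\V v(\hat{\V\theta})-\V v(\V\theta^{\rm ols})\|_\infty
\le\sqrt{K\kappa N}$.
\end{lemma}

Thus the scales need only be searched over a range of order $\sqrt N$,
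and rounding them up by $h$ costs at most $4Kh^2$.

\section{Algorithm}\label{sec:alg}

Given a tolerance $\eta\in(0,1]$, we apply a standard branch-and-bound
scheme to the scales.
\begin{itemize}
\item[1.] (Initialization) Let $h=2\sqrt{K\kappa N}$. Start with the
cube of side $h$ whose lower corner has coordinates
$(v_k(\V\theta^{\rm ols})-h/2)_+$.
\item[2.] (Lasso fits) Compute $G(\V v)$ at the upper corner $\V v$ of
each current cube. Let $G^*$ be the smallest value found.
\item[3.] (Stopping) If $4Kh^2\le\eta$, return the fit
$\V\theta_{\V v}$ that gave $G^*$.
\item[4.] (Pruning) Discard the cubes with $G(\V v)>G^*+4Kh^2$.
\item[5.] (Splitting) Divide each remaining cube into $2^K$ equal
cubes, halve $h$, and repeat from Step 2.
\end{itemize}
By Lemma \ref{lem:scale}, $G(\V v)\ge F(\V\theta_{\V v})\ge\min F$ for
every $\V v$, while a cube containing $\V v(\hat{\V\theta})$ has
$G(\V v)\le\min F+4Kh^2$. Such a cube is never discarded. Hence in
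every round
\begin{equation}\label{Gstar}
 G^*\le\min F+4Kh^2,
\end{equation}
and under (C1) the output is $\eta$-optimal for every response. If
nothing is discarded, the number of fits is of order
$(1+N/\eta)^{K/2}$, the analogue of the bound of Vavasis (1992). We
count exact fits. Each is a convex quadratic program, and allowing
errors in $G$ of a small multiple of $\eta$ only changes the constants
in Steps 3 and 4.

\subsection{Orthogonal Case}\label{sec:orth}

A simple example shows where difficulty can arise. Take one group of
size $p_0$, a multiple of 4, with $\V U=\V I$ and $\lambda=4p_0$. Let
$\V\chi$ be the indicator vector of the first $p_0/4$ coordinates, and
let the data be $\V z^*=2\cdot\V1+4\V\chi$. Among the $\V\theta\ge\V0$
whose entries average $t$, the closest to $\V z^*$ is $4t\V\chi$ if
$t\le1$, and $\V z^*-(3-t)\V1$ if $t\ge1$. The smallest value of $F$
among them is therefore $6p_0+p_0\psi(t)$, where
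\begin{equation}\label{psi}
 \psi(t)=\begin{cases}
 2\sqrt t\,(\sqrt t-1)^2(\sqrt t+2),&0\le t\le1,\\[2pt]
 \frac12(3-t)^2+4\sqrt t-6=\frac12(\sqrt t-1)^3(\sqrt t+3),&t\ge1 .
 \end{cases}
\end{equation}
We have $\psi\ge0$ and $\psi(0)=\psi(1)=0$, so selecting the group is
tied with removing it. Also, just to the right of $t=1$, the curvatures
of the loss and the penalty cancel. Our hard examples are built on this
nearly flat stretch.

\section{Theory under Gaussian Noise}\label{sec:theory}

Pruning is effective when nearly optimal points lie close together. The
next lemma shows that noise brings this about for any penalty that is a
minimum of convex functions. Their number enters only through its
logarithm.

\begin{lemma}\label{lem:iso}
Let $f=\min(f_1,\ldots,f_M)$, where $f_j:\mathbb R^P\to\mathbb R$ are
convex. Let $\V z\sim{\cal N}(\V\mu,\V I_P)$, $0<\delta\le1/3$ and
$R\ge P$. Suppose that, whenever $\|\V w-\V\mu\|^2\le P/\delta$ and
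$1\le a\le2$, every minimizer $\V x$ of
$\frac12\|\V w-\V x\|^2+af(\V x)$ has $\|\V w-\V x\|^2\le R$. Put
$\tau=\delta/\{4\sqrt{R\log(M/\delta)}\}$. Then, with probability at
least $1-3\delta$, there is a point $\V x^\circ$ such that for all
$\V x$,
\begin{equation}\label{growth}
 \frac12\|\V z-\V x\|^2+f(\V x)\ge
 \frac12\|\V z-\V x^\circ\|^2+f(\V x^\circ)
 +\frac\tau2\|\V x-\V x^\circ\|^2 .
\end{equation}
\end{lemma}

This controls the fitted values, whereas the algorithm works with the
scales. The map $\V\theta\mapsto\V v(\V\theta)$ is not Lipschitz, but
at nearly optimal points it behaves as if it were.

\begin{lemma}\label{lem:lip}
Assume (C1). (a) If $\V\theta$ and $\V\theta'$ are $\Delta$-optimal,
then for each $k$,
\[ |v_k(\V\theta)-v_k(\V\theta')|^2\le
 2\kappa^2\|\V U(\V\theta-\V\theta')\|^2+4\Delta . \]
(b) If $\hat{\V\theta}$ minimizes $F$ and $\hat{\V\theta}_k\ne\V0$,
then $\|\hat{\V\theta}_k\|_1^{3/2}\ge\sqrt\lambda/(2\kappa)$.
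\end{lemma}

Part (b) is a group version of the lower bound on non-zero entries of
Chen, Xu and Ye (2010). In the next two theorems, $0<\delta<1$,
$0<\eta\le1$ and $L=\log\{3(N+P)/\eta\}$. The constants $c,C>0$ depend
only on $K$, $\kappa$ and $\delta$.

\begin{theorem}\label{thm:diam}
Under (C1) and (C2), with probability at least $1-\delta$,
\[ \|\V\theta-\V\theta'\|^2+\|\V v(\V\theta)-\V v(\V\theta')\|^2
 \le C\Delta\sqrt{(N+P)L} \]
for all $\Delta\ge\eta$ and all $\Delta$-optimal $\V\theta,\V\theta'$.
\end{theorem}

\begin{theorem}\label{thm:upper}
Under (C1) and (C2), the following hold with probability at least
$1-\delta$.
\begin{enumerate}
\item[(a)] Cost: The algorithm returns an $\eta$-optimal $\V\theta$
after at most $C(N+P)^{K/4}L^{K/4+1}$ lasso fits.
\item[(b)] Selection: If $n^{3/4}\lambda_n\ge1$ and $\eta=c/(N+P)$,
then every global maximizer of $Q$ selects exactly the groups for which
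the output has $v_k(\V\theta)>\frac12(32\kappa)^{-1/6}$.
\end{enumerate}
\end{theorem}

If $P\le n^{3/4}\lambda_n$, as is eventually the case under
(\ref{window}), then $P\le N$ and the cost is $N^{K/4}$ up to
logarithms. Compared with the grid, the exponent of $N$ is halved, and
the dependence on $1/\eta$ becomes polylogarithmic.

\section{Lower Bound}\label{sec:lower}

Here is an informal reason to expect that $K/4$ is right. Across a
range of scales of length $\sqrt N$, the noise tilts $G$ by about
$\sqrt N$. A dip in $G$ of width $h$ can have depth about $h^2$, so it
outweighs the tilt when $h\gg N^{1/4}$. There is room for $N^{1/4}$
such dips per group. We will place nearly that many, and let their
combinations encode a search problem.

\subsection{Optimality of the Exponent}

\subsubsection*{Problem Setup}

A regression problem is specified by $n$, $\lambda_n$, the groups, a
rational matrix $\V\Sigma$ and a rational vector $\V\beta^0$. Let
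$\sf len$ be the number of bits in this specification. The errors obey
(C2), and we allow either of two designs.
\begin{description}
\item[Fixed design.] Here $\V X\T\V X/n=\V\Sigma$. The algorithm is
handed the least squares estimate, so it is not charged for reading $n$
observations.
\item[Random design.] The rows of $\V X$ are independent
${\cal N}(\V0,\V\Sigma)$ vectors, independent of the errors. The
algorithm may look up any observation.
\end{description}
The algorithm may be randomized, may know the whole specification, and
may read ${\sf len}^{O(1)}$ binary digits of each observed number.

The randomized {\it strong exponential time hypothesis} (SETH) states
that for every $\epsilon>0$ there is a $k_0$ such that no randomized
algorithm with bounded error decides satisfiability of $k_0$-CNF
formulas in $m$ variables in time $O(2^{(1-\epsilon)m})$ (Impagliazzo
and Paturi 2001, Calabro, Impagliazzo and Paturi 2009). Define
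\[ \vartheta(\kappa)=\Big(1+\log_2\frac{\kappa+1}{\kappa-1}\Big)^{-1}.
\]
This increases to 1; for example, $\vartheta(6)>0.67$ and
$\vartheta(100)>0.97$. We first state the construction, which needs no
complexity hypothesis.

\begin{theorem}\label{thm:red}
Fix $K\ge1$, $\kappa\ge6$, $0<\vartheta<\vartheta(\kappa)$, a rational
$\nu\in[1/2,3/4)$ and an integer $k_0$. From a $k_0$-CNF formula in
$Km$ variables, with $m$ large, one can compute in time $m^{O(1)}$ a
regression problem with $K$ groups, with the eigenvalues of $\V\Sigma$
in $[1/\kappa,\kappa]$, and with
\[ \lambda_n=n^{-\nu},\qquad n\ge2^m,\qquad P=m^{O(1)},\qquad
 N\le2^{4m/\vartheta}. \]
Under either design, the following hold with probability tending to one
as $m\to\infty$, uniformly in the formula.
\begin{enumerate}
\item[(a)] If the formula is satisfiable, every $\V\beta$ with
$Q(\V\beta)\ge\max Q-2^m$ has $\V\beta_K\ne\V0$, and a satisfying
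assignment can be computed from it in time $m^{O(1)}$.
\item[(b)] If the formula is not satisfiable and $K\ge2$, every global
maximizer of $Q$ has $\V\beta_K=\V0$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lower}
Assume randomized SETH. Fix $K,\kappa,\vartheta,\nu$ as in Theorem
\ref{thm:red}, a number $c>0$, and either design. Consider the problems
with $K$ groups, $\lambda_n=n^{-\nu}$, $P\le n^c$ and the eigenvalues
of $\V\Sigma$ in $[1/\kappa,\kappa]$. No algorithm running in time
$N^{\vartheta K/4}\,{\sf len}^{O(1)}$ performs either of the following
tasks with probability at least $2/3$ on all these problems:
\begin{enumerate}
\item[(a)] finding $\V\beta$ with $Q(\V\beta)\ge\max Q-1$;
\item[(b)] for $K\ge2$, deciding whether some global maximizer selects
group $K$.
\end{enumerate}
\end{theorem}

For small $c$, these problems satisfy (\ref{window}) and $P^5/n\to0$.
Since $\vartheta(\kappa)\to1$, SETH implies that the exponent $K/4$ in
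Theorem \ref{thm:upper} cannot be replaced by a smaller one that works
for all $\kappa$. This applies to all algorithms, whether or not they
use lasso fits.

Theorem \ref{thm:upper} also cannot do without the noise. If the least
squares estimate is an arbitrary input, the same construction rules out
time $N^{\vartheta K/2}{\sf len}^{O(1)}$; see the end of the Appendix.

\subsection{Likelihood Ratio Test}

For $K\ge2$, consider a statistic of the form used by Zhou and Zhu
(2010), applied to the hypothesis that group $K$ is absent:
\[ T_n=2\Big\{\sup_{\V\beta}Q(\V\beta)
 -\sup_{\V\beta_K=\V0}Q(\V\beta)\Big\}. \]
Two runs of the algorithm give $T_n$ within $2\eta$. Theorem
\ref{thm:upper} covers both runs, because the mean of $\V z$ is
arbitrary in its proof. In Theorem \ref{thm:red}, $T_n\ge2^{m+1}$ for
satisfiable formulas and $T_n=0$ for the others. The lower bound of
Theorem \ref{thm:lower} therefore also applies to deciding whether
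$T_n$ exceeds a fixed critical value.

\section{Discussion}\label{sec:disc}

For a fixed number of groups and a well-conditioned design, Gaussian
noise reduces the cost of the global hierarchical lasso from $N^{K/2}$
to $N^{K/4}$ in the range (\ref{window}). Under SETH, no further
reduction of the exponent holds for all condition numbers. For one
fixed $\kappa\ge6$, we have only placed the exponent between
$\vartheta(\kappa)K/4$ and $K/4$.

In the hard examples, the true coefficients are at most of order
$\lambda_n^{2/3}$, up to logarithmic factors. This is the size at which
the criterion hesitates between keeping and removing a group. Zhou and
Zhu assume that non-zero coefficients stay away from zero, so there is
no conflict with their theorems. Our lower bound concerns computing
this particular estimator, and does not say that group selection by
other methods is hard. We have not treated data-dependent weights or
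overlapping groups.

Several ingredients of the proofs come from earlier work.
\begin{itemize}
\item Lemma \ref{lem:iso} is a continuous relative of the isolation
lemmas of Beier and V\"ocking (2006). Its proof measures a contact set,
as in the Alexandrov--Bakelman--Pucci estimate (Caffarelli and Cabr\'e
1995), using the Gaussian change of variables of Ramer (1974). The
choice among $M$ convex pieces is what lets us reach a growth constant
of order $(R\log M)^{-1/2}$.
\item Repeated folding gives exponentially many pieces from few
variables in Ben-Tal and Nemirovski (2001) and Yarotsky (2017). We need
an exact version with no constraints other than signs, and with bounded
eigenvalues.
\item Bach et al.\ (2026) pass from a parabola to a power function by
shrinking the interval until the two nearly agree. Here that would lose
a constant factor in the exponent. We cancel the non-quadratic part of
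the square root with splines instead.
\item Dividing Boolean variables into $K$ blocks is standard in lower
bounds from SETH (P\u{a}tra\c{s}cu and Williams 2010).
\end{itemize}

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
\item Bach, E., Disser, Y., Huiberts, S. and Mosis, N. (2026). An
unconditional lower bound for the active-set method in almost-linear
programming. arXiv:2507.16648.
\item Beier, R. and V\"ocking, B. (2006). Typical properties of winners
and losers in discrete optimization. {\it SIAM J. Comput.} 35.
\item Ben-Tal, A. and Nemirovski, A. (2001). On polyhedral
approximations of the second-order cone. {\it Math. Oper. Res.} 26.
\item Caffarelli, L. and Cabr\'e, X. (1995). {\it Fully Nonlinear
Elliptic Equations}. AMS.
\item Calabro, C., Impagliazzo, R. and Paturi, R. (2009). The
complexity of satisfiability of small depth circuits. {\it IWPEC}.
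\item Chen, X., Ge, D., Wang, Z. and Ye, Y. (2014). Complexity of
unconstrained $L_2$-$L_p$ minimization. {\it Math. Program.} 143.
\item Chen, X., Xu, F. and Ye, Y. (2010). Lower bound theory of nonzero
entries in solutions of $\ell_2$-$\ell_p$ minimization. {\it SIAM J.
Sci. Comput.} 32.
\item de Boor, C. (2001). {\it A Practical Guide to Splines}, revised
edition. Springer.
\item Del Pia, A. (2026). Rational Jacobi rotations and the complexity
of approximating mixed integer quadratic programming. arXiv:2607.29386.
\item Huang, J., Ma, S., Xie, H. and Zhang, C.-H. (2009). A group
bridge approach for variable selection. {\it Biometrika} 96.
\item Impagliazzo, R. and Paturi, R. (2001). On the complexity of
$k$-SAT. {\it J. Comput. System Sci.} 62.
\item Kelner, J. and Nikolova, E. (2007). On the hardness and smoothed
complexity of quasi-concave minimization. {\it FOCS}.
\item Li, Y. and Singer, Y. (2018). The well tempered lasso.
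arXiv:1806.03190.
\item Liu, H., Yao, T. and Li, R. (2016). Global solutions to folded
concave penalized nonconvex learning. {\it Ann. Statist.} 44.
\item Mairal, J. and Yu, B. (2012). Complexity analysis of the lasso
regularization path. {\it ICML}.
\item Pardalos, P. and Vavasis, S. (1991). Quadratic programming with
one negative eigenvalue is NP-hard. {\it J. Global Optim.} 1.
\item P\u{a}tra\c{s}cu, M. and Williams, R. (2010). On the possibility
of faster SAT algorithms. {\it SODA}.
\item Ramer, R. (1974). On nonlinear transformations of Gaussian
measures. {\it J. Funct. Anal.} 15.
\item Spielman, D. and Teng, S.-H. (2004). Smoothed analysis of
algorithms. {\it J. ACM} 51.
\item Tibshirani, R. (1996). Regression shrinkage and selection via the
lasso. {\it J. R. Stat. Soc. B} 58.
\item Vavasis, S. (1992). Approximation algorithms for indefinite
quadratic programming. {\it Math. Program.} 57.
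\item Yarotsky, D. (2017). Error bounds for approximations with deep
ReLU networks. {\it Neural Networks} 94.
\item Yuan, M. and Lin, Y. (2006). Model selection and estimation in
regression with grouped variables. {\it J. R. Stat. Soc. B} 68.
\item Zhou, N. and Zhu, J. (2010). Group variable selection via a
hierarchical lasso and its oracle property. arXiv:1006.2871.
\end{list}}

\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem:scale}}

Part (a) follows from the identity
\[ J_{\V v}(\V\theta)-J(\V\theta)=\sum_k\{v_k-v_k(\V\theta)\}^2
 \{1+v_k(\V\theta)/v_k\}^2 . \]
For (b), take any $\V\theta,\V\theta'$ and let
$r=\|\V U(\V\theta-\V\theta')\|$. Since
$\|\V\theta_k-\V\theta_k'\|_1\le\sqrt{p\kappa}\,r$,
\begin{align}
 |v_k(\V\theta)-v_k(\V\theta')|^4&\le\lambda\|\V\theta_k-\V\theta_k'\|_1
 \le\tfrac14\kappa^{1/2}N^{3/2}r,\label{hv}\\
 |J(\V\theta)-J(\V\theta')|&\le K\kappa^{1/4}N^{3/4}r^{1/2}
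 \le r^2/8+CN,\label{hJ}
\end{align}
the last step by Young's inequality. Apply this to $\hat{\V\theta}$ and
$\V\theta^{\rm ols}$. From $F(\hat{\V\theta})\le F(\V\theta^{\rm ols})$
we get $r^2/2\le K\kappa^{1/4}N^{3/4}r^{1/2}$, that is,
$r\le(2K)^{2/3}\kappa^{1/6}\sqrt N$. The right side of (\ref{hv}) is
then at most $(K\kappa)^{2/3}N^2$, which gives (b).

\subsection*{Proof of Lemma \ref{lem:iso}}

Note that $\tau\le1/2$. Let $a=1/(1-\tau)$, let $\V x_j(\V w)$ minimize
$\frac12\|\V w-\V x\|^2+af_j(\V x)$, and put
$\V r_j(\V w)=\V w-\V x_j(\V w)$. The map $\V r_j$ is the gradient of a
convex function (the Moreau envelope of $af_j$) and is 1-Lipschitz. So
almost everywhere its Jacobian $\nabla\V r_j$ is symmetric with
eigenvalues in $[0,1]$. Let $j(\V w)$ be the first index with the
smallest minimum value, and define
\[ T(\V w)=\V w-\tau\V r_{j(\V w)}(\V w). \]

We first show that (\ref{growth}) holds on the range of $T$. If
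$\V z=T(\V w)$ and $\V x^\circ=\V x_{j(\V w)}(\V w)$, then
$\V z=(1-\tau)\V w+\tau\V x^\circ$. Up to a term free of $\V x$,
\[ \tfrac12\|\V z-\V x\|^2+f(\V x)=(1-\tau)\big\{\tfrac12\|\V w-\V x\|^2
 +af(\V x)\big\}+\tfrac\tau2\|\V x-\V x^\circ\|^2 . \]
The expression in braces is minimized at $\V x^\circ$, which gives
(\ref{growth}). In particular $\V z$ determines $\V x^\circ$, and hence
$\V w$. So $T$ is injective.

It remains to bound the Gaussian measure of its range. Let $\varphi$ be
the ${\cal N}(\V\mu,\V I_P)$ density, and put
\[ Y_j(\V w)=\operatorname{tr}\nabla\V r_j(\V w)
 -(\V w-\V\mu)\T\V r_j(\V w). \]
For $s>0$ the map $\V w\mapsto\V w+s\V r_j(\V w)$ is Lipschitz and
injective. Changing variables and using $\log(1+x)\ge x-x^2/2$ for
$x\ge0$, we obtain
\[ 1\ge\int\varphi(\V w+s\V r_j)\det(\V I+s\nabla\V r_j)\,d\V w
 \ge\int\exp\Big\{sY_j-\frac{s^2}2(P+\|\V r_j\|^2)\Big\}
 \varphi(\V w)\,d\V w . \]
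Take $\ell=\log(M/\delta)\ge1$ and $s=\sqrt{\ell/R}$. By Markov's
inequality and a union bound, there is a Borel set $\cal W$ of Gaussian
measure at least $1-2\delta$ on which $\|\V w-\V\mu\|^2\le P/\delta$
and all $M$ exponents above are at most $\ell$. On
${\cal W}_j=\{\V w\in{\cal W}:j(\V w)=j\}$ we therefore have
\[ \|\V r_j\|^2\le R,\qquad Y_j\le\ell/s+sR=2\sqrt{R\ell}. \]
On this set $T$ agrees with the bi-Lipschitz map
$\V w\mapsto\V w-\tau\V r_j(\V w)$. Since $\log(1-x)\ge-x-x^2$ for
$0\le x\le1/2$,
\[ \log\frac{\varphi(\V w-\tau\V r_j)\det(\V I-\tau\nabla\V r_j)}
 {\varphi(\V w)}\ge-\tau Y_j-\tau^2(P+\|\V r_j\|^2)
 \ge-2\tau\sqrt{R\ell}-2\tau^2R\ge-\delta . \]
So the measure of $T({\cal W}_j)$ is at least $e^{-\delta}$ times that
of ${\cal W}_j$. These images are disjoint, and their union has measure
at least $e^{-\delta}(1-2\delta)\ge1-3\delta$.

\subsection*{Proof of Lemma \ref{lem:lip}}

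We may suppose that $b=\|\V\theta_k\|_1>b'=\|\V\theta_k'\|_1$. Let
$\V w$ vanish outside group $k$, with
$w_{kj}=\operatorname{sgn}(\theta_{kj})
(|\theta_{kj}|-|\theta'_{kj}|)_+$, and put $g=\|\V w\|_1$. Then
$b-b'\le g\le b$ and $\|\V w\|\le\|\V\theta-\V\theta'\|$. The $k$th
group of $\V\theta\pm\V w$ has $L_1$-norm $b\pm g$. Using
$\sqrt{1+x}+\sqrt{1-x}\le2-x^2/4$ on $[0,1]$, we get
\begin{equation}\label{second}
 -2\Delta\le F(\V\theta+\V w)+F(\V\theta-\V w)-2F(\V\theta)
 \le\|\V U\V w\|^2-\frac{\sqrt\lambda\,g^2}{2b^{3/2}} .
\end{equation}
Now $b^{1/4}-b'^{1/4}\le(b-b')/b^{3/4}\le g/b^{3/4}$ and
$\|\V U\V w\|^2\le\kappa^2\|\V U(\V\theta-\V\theta')\|^2$, which gives
(a). Inequality (\ref{second}) did not use the optimality of
$\V\theta'$. Taking $\V\theta=\hat{\V\theta}$, $\V\theta'=\V0$ and
$\Delta=0$ gives $\sqrt{\lambda b}\le2\kappa b^2$, which is (b).

\subsection*{Proof of Theorem \ref{thm:diam}}

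By Lemma \ref{lem:lip} and (C1), it suffices to bound
$\|\V U(\V\theta-\V\theta')\|^2$. Write $R_0=N+P$ and
$\delta'=\delta/4$. Comparing a $\Delta$-optimal $\V\theta$ with
$\V\theta^{\rm ols}$ and using (\ref{hJ}) gives
\begin{equation}\label{res}
 \|\V z-\V U\V\theta\|^2\le C(N+\Delta).
\end{equation}
This settles the case $\Delta\ge R_0$.

Let ${\cal B}=\{\V x:\|\V x-\V\mu\|^2\le C_1R_0\}$. By (\ref{res}), we
can choose $C_1\ge1/\delta'$ so that, on the event
$\|\V z-\V\mu\|^2\le P/\delta'$, the ball contains $\V U\V\theta$ for
every $R_0$-optimal $\V\theta$. That event has probability at least
$1-\delta'$.

By (\ref{hv}), the vectors $\V v(\V U^{-1}\V x)$, $\V x\in\cal B$, lie
in a cube of side $C\sqrt{R_0}$. Round their coordinates up to positive
multiples of $\sqrt{\eta/(4K)}$. This gives a non-random finite set
$\cal V$ with $\log|{\cal V}|\le CL$. Put
$f(\V x)=\min_{\V v\in\cal V}J_{\V v}(\V U^{-1}\V x)$. By Lemma
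\ref{lem:scale},
\[ f(\V x)\ge J(\V U^{-1}\V x)\ \mbox{ everywhere},\qquad
 f(\V x)\le J(\V U^{-1}\V x)+\eta\ \mbox{ on }{\cal B}. \]
If $\V w\in\cal B$, $1\le a\le2$ and $\V x$ minimizes
$\frac12\|\V w-\V x\|^2+af(\V x)$, then (\ref{hJ}) gives
\[ \tfrac12\|\V w-\V x\|^2\le a\{f(\V w)-f(\V x)\}
 \le\tfrac14\|\V w-\V x\|^2+CN+2\eta . \]
So Lemma \ref{lem:iso} applies with $\delta'$ and $R=CR_0$, and
$1/\tau\le C\sqrt{R_0L}$. With probability at least $1-4\delta'$, every
$\Delta$-optimal $\V\theta$ with $\eta\le\Delta\le R_0$ then satisfies
\[ \tfrac\tau2\|\V U\V\theta-\V x^\circ\|^2\le F(\V\theta)+\eta-\min F
 \le2\Delta . \]
The triangle inequality finishes the proof.

\subsection*{Proof of Theorem \ref{thm:upper}}

We work on the event of Theorem \ref{thm:diam}. In a round that does
not stop, put $\Delta=8Kh^2>\eta$. By (\ref{Gstar}), a corner $\V v$
that survives pruning has
\[ F(\V\theta_{\V v})+\{J_{\V v}(\V\theta_{\V v})-J(\V\theta_{\V v})\}
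 =G(\V v)\le\min F+\Delta . \]
By Lemma \ref{lem:scale}, $\V\theta_{\V v}$ is $\Delta$-optimal and
$\|\V v-\V v(\V\theta_{\V v})\|^2\le\Delta$. Hence the surviving
corners form a set of diameter at most $Ch\{(N+P)L\}^{1/4}$. They lie
on a lattice of mesh $h$, so there are at most $C\{(N+P)L\}^{K/4}$ of
them. Each gives rise to $2^K$ fits, and there are at most $CL$ rounds.
This proves (a).

In (b) we have $\lambda\ge1/4$. By Lemma \ref{lem:lip}(b), each
$v_k(\hat{\V\theta})$ is either zero or at least
$v_*=(32\kappa)^{-1/6}$. Theorem \ref{thm:diam} gives
$\|\V v(\V\theta)-\V v(\hat{\V\theta})\|^2\le C\eta\sqrt{(N+P)L}$ for
the output $\V\theta$. This is less than $v_*^2/4$ when $\eta=c/(N+P)$
and $c$ is small.

\subsection*{Two Lemmas for the Construction}

Fix a rational $\rho$ with $(\kappa+1)/(\kappa-1)<\rho<\sqrt2$, which
is possible for $\kappa\ge6$. Then $\gamma=(\rho+1)/(\rho-1)<\kappa$.
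Fix $\gamma_1\in(\gamma,\kappa)$. From now on, constants may depend on
$K$, $\rho$ and $\gamma_1$. All numerical parameters in the two lemmas
are rational, and the constructions take time polynomial in their bit
length and in the number of variables used.

We say that $\phi:\mathbb R^K\to\mathbb R$ has a {\it representation
with load $a$} if $\phi(\V t)=\min_{\V\zeta\ge\V0}q(\V t,1,\V\zeta)$
for a rational quadratic form $q(\V t,e,\V\zeta)$ such that, for all
real arguments,
\begin{equation}\label{load}
 \gamma_1^{-1}\|\V\zeta\|^2-a(\|\V t\|^2+e^2)\le2q(\V t,e,\V\zeta)
 \le\gamma_1\|\V\zeta\|^2+a(\|\V t\|^2+e^2).
\end{equation}
Its {\it size} is the dimension of $\V\zeta$. When functions are added,
using separate variables $\V\zeta$, their sizes and loads add.
Replacing $q$ by $4^jq(\V t,e,2^{-j}\V\zeta)$, $j\in\mathbb Z$,
multiplies both the function and the load by $4^j$.

For $0<\omega<1$, define the bump
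\[ b_\omega(x)=\frac{(1-|x|)_+^2}{1-\omega}
 -\frac{(\omega-|x|)_+^2}{\omega(1-\omega)},\qquad b=b_{1/3}. \]
It is even, vanishes outside $(-1,1)$, and decreases from 1 to 0 on
$[0,1]$. Its derivative is continuous and piecewise linear, with values
$0,-2,0$ at $0,\omega,1$.

For $0<h\le1$, an {\it $(r,h)$-pattern} is a set
$S=\{c_0\pm c_1\pm\cdots\pm c_r\}\subset[0,2]$ with
$c_i\ge c_{i+1}+\cdots+c_r+h$ for $1\le i\le r$. Its points are at
least $2h$ apart. The patterns we use arise as follows. Take a
progression $\{c+Hj:0\le j<2^m\}\subset[0,2]$ and fix some binary
digits of $j$, leaving $r$ free. The result is an $(r,h)$-pattern for
every $h\le H/2$.

\begin{lemma}\label{lem:fold}
(a) For an $(r,h)$-pattern $S$ and a number $A$ of either sign, the
function $A\sum_{s\in S}b((t_k-s)/h)$ has a representation of size at
most $2r+4$ with load $C|A|\rho^{2r}/h^2$.

(b) Let $S_1,\ldots,S_K$ be patterns with $r\le m$, and let $A>0$ and
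$0<H\le1$. There is a function
\[ \phi(\V t)\ge A\Big(1-\sum_k\dist(t_k,S_k)/H\Big)_+^2 \]
that vanishes wherever the right side does, and has a representation of
size at most $C(m+1)$ with load $CA\rho^{2m}/H^2$.
\end{lemma}

\subsection*{Proof of Lemma \ref{lem:fold}}

{\it A chain of folds.} For one pattern and one input $u_{-1}=t_k$,
introduce $u_i=\rho^i(\zeta_i+\zeta_i')/2$ and
$w_i=\rho^i(\zeta_i-\zeta_i')/2$ for $0\le i\le r$. The constraint
$\V\zeta\ge\V0$ means $u_i\ge|w_i|$, and
$\sum_i\rho^{-2i}(u_i^2+w_i^2)=\|\V\zeta\|^2/2$. With
$\Lambda=2\rho^2/(\rho^2-1)$, put
\[ E=\sum_{i=0}^r\rho^{-2i}\big\{\Lambda(w_i-u_{i-1}+c_ie)^2
 +u_i^2-w_i^2\big\}. \]
When $t_k=e=0$, we can regroup this as
\[ E=\rho^{-2r}u_r^2+\sum_{i=0}^r\rho^{-2i}\,\Gamma(w_i,\rho u_{i-1}),
 \qquad\Gamma(w,u)=\frac{(\rho^2+1)(w^2+u^2)-4\rho wu}{\rho^2-1}. \]
The eigenvalues of $\Gamma$ are $\gamma$ and $1/\gamma$, so in this
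case $\gamma^{-1}\|\V\zeta\|^2\le2E\le\gamma\|\V\zeta\|^2$. Since
$\sum_i\rho^{-2i}c_i^2\le C$, the terms of $E$ involving $t_k$ or $e$
total at most $C(t_k^2+e^2)+C(|t_k|+|e|)\|\V\zeta\|$ in absolute value,
uniformly in $r$.

We attach ``end terms'' $\mu g_+^2$ to at most $K$ chains, each with
$r\le m$; in (a) we take $m=r$. Here $g$ is $ce$ minus the sum of the
last variables $u_r$ of the chains, $|c|\le1$, and
$0<|\mu|\le\epsilon_0\rho^{-2m}$. Such a term is the minimum over
$x\ge0$ of $\mu(g+x)^2$ if $\mu>0$, and of $|\mu|(x^2-2xg)$ if $\mu<0$.
Write $x=\sigma\zeta_*$, where $\sigma>0$ is rational and
$\big|2|\mu|\sigma^2-1\big|\le\epsilon_0$. Because
$|\mu|g^2\le C\epsilon_0(\|\V\zeta\|^2+e^2)$, the added form is
\[ \zeta_*^2/2+O(\sqrt{\epsilon_0})(\|\V\zeta\|^2+\zeta_*^2+e^2). \]
As $\gamma_1>\gamma>1$, we can fix $\epsilon_0$ so small that the
chains and at most two end terms together satisfy (\ref{load}) with
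$a=C$. It remains to compute their minimum when $e=1$.

{\it Part (a).} By scaling, we may suppose that $|A|\rho^{2r}/h^2$ lies
in $(\epsilon_1/4,\epsilon_1]$ for a small constant $\epsilon_1$. Put
\[ \omega_i=\frac13+\frac A{\Lambda h^2}\sum_{j=0}^i\rho^{2j}
 \in\Big[\frac14,\frac12\Big],\qquad-1\le i\le r . \]
Attach $Ab_{\omega_r}(u_r/h)$, which is a sum of two end terms. Let
$S^{(i)}=\{\pm c_{i+1}\pm\cdots\pm c_r\}$, with $S^{(r)}=\{0\}$, and
\[ \Phi_i(x)=A\sum_{s\in S^{(i)}}b_{\omega_i}((x-s)/h). \]
We claim that the terms after stage $i$, minimized over their own
variables, equal $\Phi_i(u_i)$ for $u_i\ge0$. This holds for $i=r$.

Suppose it holds for $i$. The function $\Phi_i$ is even, and $\Phi_i'$
has Lipschitz constant at most $8|A|/h^2<\rho^{-2i}$. So
$\rho^{-2i}u^2+\Phi_i(u)$ increases on $u\ge0$, and the best choice is
$u_i=|w_i|$. With $x=u_{i-1}-c_i$, we are left with the strictly convex
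problem
\[ \min_w\ \Lambda\rho^{-2i}(w-x)^2+\Phi_i(w). \]
Its solution satisfies $x=w+\rho^{2i}\Phi_i'(w)/(2\Lambda)$, and the
derivative of its value in $x$ is $\Phi_i'(w)$. The map $w\mapsto x$ is
increasing and piecewise linear. It fixes the centers $s$ and all
points outside the bumps, and sends $s\pm\omega_ih$ to
$s\pm\omega_{i-1}h$. Hence the value is
\[ A\sum_{s\in S^{(i)}}b_{\omega_{i-1}}((u_{i-1}-c_i-s)/h). \]
For $i\ge1$ and $u_{i-1}\ge0$ this is $\Phi_{i-1}(u_{i-1})$, because
the bumps centered in $-c_i+S^{(i)}$ vanish on $[0,\infty)$. For $i=0$
it is the required function, since $\omega_{-1}=1/3$.

{\it Part (b).} The choice $\bar w_i=\bar u_{i-1}-c_i$,
$\bar u_i=|\bar w_i|$, starting from $\bar u_{-1}=t_k$, gives $E=0$. By
the symmetry of the sets $S^{(i)}$, it gives $\bar u_r=\dist(t_k,S_k)$.
For any feasible choice,
\[ |u_i-\bar u_i|\le(u_i-|w_i|)+|w_i-u_{i-1}+c_i|
 +|u_{i-1}-\bar u_{i-1}| . \]
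The first two terms are each at most $\rho^i\sqrt E$, since
$(u_i-|w_i|)^2\le u_i^2-w_i^2$. Thus
$|u_r-\dist(t_k,S_k)|\le C\rho^m\sqrt E$.

Use one chain for each $k$, and one end term with $c=H$ and
$\mu=\epsilon_0\rho^{-2m}$. The minimum is zero when
$\sum_k\dist(t_k,S_k)\ge H$, and it is always at least
$C^{-1}\rho^{-2m}\{H-\sum_k\dist(t_k,S_k)\}_+^2$. Scaling by a power of
4 gives (b).

\begin{lemma}\label{lem:spline}
Let $f$ be a polynomial of degree at most $D$ with coefficients in
$[-1,1]$, and let $I\ge1$ be an integer. There is a function $g$,
vanishing outside $[-1,19]$, such that
\[ |f+g|\le C8^{-I}\mbox{ on }[3,15],\quad
 f+g\ge-C8^{-I}\mbox{ on }[2,16],\quad g\ge0\mbox{ outside }[2,16]. \]
For $W>0$ and $0<\ell\le1/20$, the function $Wg((t_k-1)/\ell)$ has a
representation of size at most $CI^{D+2}$ with load $CIW/\ell^2$. Here
$C$ also depends on $D$.
\end{lemma}

\subsection*{Proof of Lemma \ref{lem:spline}}

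The function $B(x)=\frac34b((2x-3)/3)$ is the quadratic B-spline on
$[0,3]$. We use three standard facts (de Boor 2001). Its integer
translates are linearly independent. It satisfies
\[ 4B(x)=B(2x)+3B(2x-1)+3B(2x-2)+B(2x-3). \]
Finally, with $h=2^{-i}$, the approximation
\[ f_i(x)=\sum_{j\in\mathbb Z}\big(f-\tfrac18h^2f''\big)
 \big((j+\tfrac32)h\big)\,B(x/h-j) \]
is exact for quadratics. By Taylor's theorem, $|f_I-f|\le C8^{-I}$ on
$[2,16]$.

Put $f_{-1}=0$ and write $f_i-f_{i-1}=\sum_jc_{ij}B(2^ix-j)$. Expanding
at $jh$ gives $c_{ij}=\sum_{l=0}^Da_lh^lf^{(l)}(jh)$, where for $i\ge1$
the numbers $a_l$ depend only on $l$ and the parity of $j$. Exactness
for quadratics forces $a_0=a_1=a_2=0$. Hence, for each parity of $j$,
$8^ic_{ij}$ is a polynomial in $2^{-i}j$ of degree at most $D$, with
coefficients bounded by $C$. This is clearly true for $i=0$ as well.

Define
\[ g_0(x)=-\sum_{i=0}^I\ \sum_{0\le j<2^{i+4}}c_{ij}B(2^ix-j). \]
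Then $g_0=-f_I$ on $[2,16]$, $g_0=0$ outside $[0,18]$, and
$|g_0|\le C_1$ for an integer constant $C_1$. Since $b\ge3/8$ on
$[-\frac12,\frac12]$, the function
\[ g(x)=g_0(x)+3C_1\{b((x-1)/2)+b((x-17)/2)\} \]
satisfies the three inequalities.

After the change of scale, the last two bumps have load $CW/\ell^2$ by
Lemma \ref{lem:fold}(a). For $g_0$, fix $i$ and the residue of $j$
modulo 4. Then $2^{-i}j$ is an affine function of the other $i+2$
binary digits of $j$, with non-negative coefficients of sum at most 16.
So $8^ic_{ij}$ is a combination of at most $(i+3)^D$ products of
digits, and the absolute values of the coefficients have sum at most
$C$.

Each product is the indicator that certain digits equal one. On the
scale of $t_k$, the corresponding B-splines have half-width
$\frac32\ell2^{-i}$. Their centers are obtained by fixing digits in a
progression of spacing $4\ell2^{-i}$, so they form a pattern with
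$r\le i+2$. By Lemma \ref{lem:fold}(a), level $i$ has size at most
$C(i+3)^{D+1}$ and load at most
$CW8^{-i}\rho^{2i}4^i/\ell^2\le CW/\ell^2$, because $\rho^2<2$. Summing
over $i$ proves the lemma.

\subsection*{Proof of Theorem \ref{thm:red}}

Choose $\rho$ as above and a rational $\epsilon\in(0,1)$ such that
$\log_2(2\rho)+2\epsilon<1/\vartheta$. Constants may now depend on all
the fixed parameters, and $o(\cdot)$ refers to $m\to\infty$. After
removing repeated and tautological clauses, there are $O(m^{k_0})$
clauses. Put
\[ \ell=2^{-\lceil\epsilon m\rceil},\quad H=\ell2^{-m},\quad
 h=\frac H{4K},\quad A=\ell^3(2\rho)^{-2m},\quad
 D=3+\lceil3/\epsilon\rceil,\quad I=2m . \]
The integer $p_0=m^{O(1)}$ is chosen below.

{\it Step 1: Encoding the formula.} Divide the Boolean variables into
$K$ blocks of $m$. Identify the assignments of a block with the points
of ${\cal T}=\{1+4\ell+Hj:0\le j<2^m\}$ through the binary digits of
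$j$. Let $\phi(\V t)$ be the sum of the following functions.
\begin{itemize}
\item[(i)] For each $k$, the function $p_0\ell^3g((t_k-1)/\ell)$, where
$g$ is given by Lemma \ref{lem:spline} for
$f(x)=4\sum_{l=3}^D\binom{1/2}l\ell^{\,l-3}x^l$.
\item[(ii)] For each $k$, the dips $-A\sum_{s\in\cal T}b((t_k-s)/h)$.
\item[(iii)] For each clause, the function of Lemma \ref{lem:fold}(b)
with amplitude $4KA$. Here $S_k\subset\cal T$ consists of the
assignments of block $k$ that make no literal of the clause true.
\item[(iv)] If $K\ge2$, one more dip $-\frac12Ab(t_K/h)$.
\end{itemize}
By the two lemmas, $\phi$ has a representation $q$ whose size is at
most a number $M_0=m^{O(1)}$ that does not depend on $p_0$. Let $p_0$
be the least number of the form $4\cdot8^j$, $j\ge0$, with
$p_0\ge mM_0$. Since $A\rho^{2m}/H^2=\ell$, the load is
$a\le C\ell(mp_0+m^{k_0})=o(1)$.

For $\V t\ge\V0$, put $\Psi(\V t)=p_0\sum_k\psi(t_k)+\phi(\V t)$, with
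$\psi$ from (\ref{psi}). The binomial series gives
$|\psi(1+\ell x)-\ell^3f(x)|\le C\ell^{D+1}$ on $[0,16]$. Both
$\ell^{D+1}$ and $\ell^38^{-I}$ are at most $\ell A$, because
$(2\rho)^2<8$. Recall that $\psi\ge0$. It follows that the sum of
$p_0\psi(t_k)$ and term (i) is at least $-o(A)$ for all $t_k\ge0$, and
is $o(A)$ on ${\cal T}\cup\{0\}$. Consequently,
\begin{align}
 \Psi(\V t)&=-KA+o(A)&&\mbox{if $\V t\in{\cal T}^K$ is a satisfying
 assignment},\label{sat}\\
 \Psi(\V t)&=-(K-\tfrac12)A+o(A)&&\mbox{if $K\ge2$ and
 $\V t\in{\cal T}^{K-1}\times\{0\}$}.\label{zero}
\end{align}
Call $\V t$ {\it good} if it is within $h$, in every coordinate, of a
satisfying assignment. Then
\begin{equation}\label{cases}
 \Psi(\V t)+o(A)\ge\begin{cases}
 -KA,&\V t\mbox{ good},\\
 -(K-\frac12)A,&K\ge2\mbox{ and }t_K<h,\\
 -(K-1)A,&\mbox{otherwise}.\end{cases}
\end{equation}
Indeed, in the last case term (iv) is absent or zero. Either some $t_k$
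misses all the dips (ii), or $\V t$ is within $h$ of an assignment that
violates a clause. That clause then contributes at least
$4KA(3/4)^2>KA$.

{\it Step 2: A hierarchical lasso criterion.} Let the groups of the
coefficient vector $\V\theta$ be $\V\theta_1=(\V x_1,\V\zeta)$ and
$\V\theta_k=\V x_k$ for $k\ge2$, where $\V x_k\in\mathbb R^{p_0}$. With
$\V\chi$ and $\V z^*$ as in Section \ref{sec:orth}, put
\[ \V u_1=\V x_1+\frac{4\,\V1\T\V\zeta}{p_0}\,\V\chi,\qquad
 \V u_k=\V x_k\ \ (k\ge2),\qquad t_k=\frac{\V1\T\V u_k}{p_0}, \]
and define
\[ {\cal L}(\V\theta)=\frac12\sum_k\|\V u_k-\V z^*\|^2
 +q(\V t,1,\V\zeta)-6Kp_0,\qquad
 F_0(\V\theta)={\cal L}(\V\theta)+4\sum_k\sqrt{p_0\|\V\theta_k\|_1}. \]
Let $\V\Sigma$ be the Hessian of $\cal L$, so that
$\V\theta\T\V\Sigma\V\theta=\|\V u\|^2+2q(\V t,0,\V\zeta)$. The map
$\V\theta\mapsto(\V u,\V\zeta)$ differs from a permutation of the
coordinates by at most $2\sqrt{M_0/p_0}=o(1)$ in operator norm. Also
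$\|\V t\|^2\le\|\V u\|^2/p_0$. By (\ref{load}), the eigenvalues of
$\V\Sigma$ lie in $[\gamma_1^{-1}-o(1),\gamma_1+o(1)]$, and
${\cal L}(\V\theta)\ge c\|\V\theta\|^2-Cp_0$. Since
${\cal L}(\V0)=o(1)$, the minimizer $\V\theta^*$ of $\cal L$, which is
rational, has $\|\V\theta^*\|^2\le Cp_0$.

We now compare $F_0$ with $\Psi$. First take $\V t$ as in (\ref{sat})
or (\ref{zero}). Choose each $\V u_k\ge\V0$ as in Section
\ref{sec:orth}, and choose $\V\zeta\ge\V0$ to attain $\phi(\V t)$.
Comparison with $\V\zeta=\V0$ in (\ref{load}) gives
$\|\V\zeta\|^2\le Ca$. As $t_1\ge1$, the first $p_0/4$ entries of
$\V u_1$ are at least 4, so $\V x_1\ge\V0$. Hence
$\|\V\theta_k\|_1=p_0t_k$ for all $k$, and
\begin{equation}\label{attain}
 F_0(\V\theta)=\Psi(\V t).
\end{equation}

In the other direction, let superscripts $+$ and $-$ denote positive
and negative parts, and put $\bar t_k=\|\V u_k^+\|_1/p_0$. We claim
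that
\begin{equation}\label{dominate}
 F_0(\V\theta)\le0\quad\Longrightarrow\quad
 F_0(\V\theta)\ge\Psi(\bar{\V t})+\|\V u^-\|_1 .
\end{equation}
If $F_0(\V\theta)\le0$, then $\|\V\theta\|^2\le Cp_0$. So
$\|\V\theta\|_1\le Cp_0$, and $\V t$ and $\bar{\V t}$ are bounded. The
definition of $\V u_1$ gives
$\|\V\theta_1\|_1\ge\|\V u_1^+\|_1+\|\V\zeta^-\|_1$, and the slope of
$x\mapsto4\sqrt{p_0x}$ is at least a constant $c>0$ on $[0,Cp_0]$.
Since the entries of $\V z^*$ are at least 2,
\[ \tfrac12\|\V u_k-\V z^*\|^2\ge\tfrac12\|\V u_k^+-\V z^*\|^2
 +2\|\V u_k^-\|_1 . \]
Together with (\ref{psi}), these facts give
\[ F_0(\V\theta)\ge p_0\sum_k\psi(\bar t_k)+2\|\V u^-\|_1
 +c\|\V\zeta^-\|_1+q(\V t,1,\V\zeta). \]
In particular $q(\V t,1,\V\zeta)\le0$, so $\|\V\zeta\|^2\le Ca$. By
(\ref{load}), the matrix of $2q$ has $(\V t,e)$-block of norm at most
$a$ and $\V\zeta$-block of norm at most $\gamma_1$. Its off-diagonal
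block has norm at most $C\sqrt a$, because $2q+a(\|\V t\|^2+e^2)$ is
positive semidefinite. Hence $\|\nabla q\|=o(1)$ on the segment from
$(\V t,1,\V\zeta)$ to $(\bar{\V t},1,\V\zeta^+)$, and
\[ q(\V t,1,\V\zeta)\ge\phi(\bar{\V t})
 -o(1)(\|\V u^-\|_1+\|\V\zeta^-\|_1). \]
This proves (\ref{dominate}).

{\it Step 3: Adding the noise.} Let $n$ range over the powers of $8^l$,
where $l$ is the denominator of $\nu$, and put
\[ \lambda_n=n^{-\nu},\qquad s=\lambda_n^{2/3}(16p_0)^{-1/3},\qquad
 \V\beta^0=s\V\theta^*. \]
These are rational, and $s\le1$. Since $\nu<3/4$, the quantity
$ns^2=n^{1-4\nu/3}(16p_0)^{-2/3}$ grows geometrically along this
sequence. Take the first $n$ with $ns^2\ge1/(\ell A^2)$. Then
$n\ge2^m$, $\log n=O(m)$, and for large $m$,
\[ N\le Cp_0\,ns^2\le Cp_0\,\ell^{-7}(2\rho)^{4m}\le2^{4m/\vartheta}. \]

Let $\tilde{\V\Sigma}=\V X\T\V X/n$ and
$\tilde{\V\theta}=\hat{\V\beta}^{\rm ols}/s$. Because
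$\lambda_n=4\sqrt{p_0}\,s^{3/2}$, the function $-Q(s\V\theta)/(ns^2)$
equals, up to an additive constant,
\[ \tilde F(\V\theta)=\frac12(\V\theta-\tilde{\V\theta})\T
 \tilde{\V\Sigma}(\V\theta-\tilde{\V\theta})+{\cal L}(\V\theta^*)
 +4\sum_k\sqrt{p_0\|\V\theta_k\|_1}. \]
Under the fixed design $\tilde{\V\Sigma}=\V\Sigma$, and under the
random design ${\rm E}\|\tilde{\V\Sigma}-\V\Sigma\|^2\le CP^2/n$. Given
a design satisfying (C1), we have
${\rm E}\|\tilde{\V\theta}-\V\theta^*\|^2\le\kappa P/(ns^2)$. Both
bounds are at most $m^{O(1)}\ell A^2$. So with probability tending to
one, $\tilde{\V\Sigma}$ satisfies (C1) and
\[ \|\tilde{\V\Sigma}-\V\Sigma\|+\|\tilde{\V\theta}-\V\theta^*\|
 \le A/p_0^2 . \]
On this event, the sets $\{F_0\le0\}$ and $\{\tilde F\le0\}$ lie in a
ball $\|\V\theta\|^2\le Cp_0$, on which
$|\tilde F-F_0|\le CA/p_0=o(A)$.

Suppose that the formula is satisfiable. By (\ref{sat}) and
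(\ref{attain}), $\min\tilde F\le-KA+o(A)$. As $2^m/(ns^2)\le A/4$, any
$\V\beta=s\V\theta$ as in (a) has
$F_0(\V\theta)\le-(K-\frac14)A+o(A)$. By (\ref{dominate}) and
(\ref{cases}), $\bar{\V t}$ is good. So $\V\beta_K\ne\V0$, and
computing $\bar{\V t}$ within $H/8$ and rounding it to ${\cal T}^K$
gives a satisfying assignment.

Suppose that the formula is not satisfiable and $K\ge2$. By
(\ref{zero}) and (\ref{attain}), a minimizer $\V\theta$ of $\tilde F$
has $F_0(\V\theta)\le-(K-\frac12)A+o(A)$. No point is good, so
(\ref{dominate}) and (\ref{cases}) give $\bar t_K<h$ and
$\|\V u^-\|_1=o(1)$. Hence $\|\V\theta_K\|_1\le p_0h+o(1)=o(1)$. Up to
a constant, $\tilde F$ has the form (\ref{F}) with $\lambda=4p_0$, so
Lemma \ref{lem:lip}(b) forces $\V\theta_K=\V0$.

\subsection*{Proof of Theorem \ref{thm:lower}}

Suppose that such an algorithm exists, and fix
$\vartheta'\in(\vartheta,\vartheta(\kappa))$. Given a $k_0$-CNF
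formula, add fewer than $K$ unused variables so that it has $Km$
variables, and apply Theorem \ref{thm:red} with $\vartheta'$. The
resulting problem has ${\sf len}=m^{O(1)}$, and $P\le n^c$ for large
$m$.

We simulate its data. Under the fixed design this requires one Gaussian
vector. Under the random design we draw an observation only when the
algorithm first asks for it. The required digits of each such vector
can be sampled in time $m^{O(1)}$, within total variation distance
$n^{-2}$.

For task (a), we decode an assignment from the output and check it. For
task (b), we answer ``satisfiable'' when group $K$ is reported as
selected. The answer is correct with probability at least $2/3-o(1)$,
and the time taken is
\[ N^{\vartheta K/4}m^{O(1)}\le2^{(\vartheta/\vartheta')Km}m^{O(1)}. \]
The ratio $\vartheta/\vartheta'<1$ does not depend on $k_0$, which
contradicts SETH.

For the remark after Theorem \ref{thm:lower}, use the fixed design with
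$\hat{\V\beta}^{\rm ols}=\V\beta^0$, so that $\tilde F=F_0$. For
tolerance 1, Step 3 then only needs $ns^2\ge4/A$. This gives
$N\le2^{2m/\vartheta'}$, and the same argument rules out time
$N^{\vartheta K/2}{\sf len}^{O(1)}$.

\end{document}
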